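\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\pb}{\pi_{\mathrm{base}}}
\newcommand{\pt}{\pi_{\mathrm{task}}}

\title{Fair SPoRt:\\ The Exact Safety Cost of a Maximum Policy Ratio in Model-Free RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety certificate for a reinforcement learning policy is most useful if it survives fine-tuning. The SPoRt method of Cloete, Vertovec and Abate keeps a Gaussian task policy within a ratio $\alpha$ of a Gaussian base policy with violation probability $\eps$, and certifies the bound $\eps\alpha^T$ over $T$ steps. We show that the exact worst case is $F_T(\alpha^2F_T^{-1}(\eps))$, where $F_T$ is the chi-squared distribution function. This value is independent of the action dimension and is always below one. It lets $\ln\alpha$ scale as $1/\sqrt T$ instead of $1/T$, with no change to the algorithm. The formula follows from a sharp theorem that contains the earlier bound as a special case and covers perturbed dynamics, ratios chosen during the episode and infinite horizons. We also extend the square-root scaling to a class of non-Gaussian policies, and show that $\eps\alpha^T$ cannot be improved for arbitrary policies. On the SPoRt case study, a certified violation probability of $0.98$ becomes $0.12$.
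\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) agents that act in the physical world must respect safety requirements while they learn. Constrained policy optimization \cite{Achiam} controls an expected cost, and shielding \cite{Alshiekh} relies on a model of the environment. Without a model, one can still bound the probability that an episode violates a property by sampling trajectories, as in the scenario approach \cite{Campi}. Such a certificate applies only to the policy that produced the samples.

Cloete, Vertovec and Abate \cite{SPoRt} carry the certificate over to a new policy. Their Theorem 4 implies that if $\pb$ violates a property with probability at most $\eps$, and $\pt\le\alpha\pb$ everywhere, then $\pt$ violates it with probability at most $\eps\alpha^T$. Their method, SPoRt, enforces this constraint on Gaussian policies by projection. They name the conservativeness of the bound as its main limitation and leave its reduction to future work. Later work on certified updates uses other information, such as known sets of safe actions \cite{SafeAdapt} or assumptions on how the closed loop responds to a policy change \cite{Conformal}.

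Similar bounds have been studied in differential privacy. A \emph{two-sided} ratio bound has an optimal composition theorem with square-root growth in $T$ \cite{KOV}, but two distinct Gaussians never satisfy such a bound. Gaussians with \emph{equal} covariances also compose exactly \cite{DRS,Smith,Koskela}, and this yields tight robustness certificates in RL \cite{Kumar}. However, every nontrivial policy change allowed by SPoRt alters the covariance. For unequal covariances, exact formulas are available for a single given pair of isotropic Gaussians \cite{Sukenik}, while R\'enyi divergences handle many steps with some loss \cite{Mironov,Feldman}. In general, exact composition is possible once a \emph{dominating pair} for one step has been found \cite{DRS,Zhu}. If the size of each step is chosen adaptively, however, exact accounting along the realized path can be invalid \cite{Regehr,Tran}.

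In this work, we find the dominating pair for Gaussian policies under a one-sided ratio bound, together with a class of budgets for which adaptivity costs nothing. To our knowledge, neither was previously known. Our contributions are as follows:
\begin{enumerate}
\item A proof that, among Gaussian policy changes with a given maximum ratio, the worst one keeps the mean and shrinks the variance in a single direction (Section~\ref{sec:step}).
\item The exact worst-case violation probability over an episode, allowing for adaptive ratios and perturbed dynamics. It contains Theorem 4 of \cite{SPoRt} and strictly improves it for the policies that SPoRt deploys (Section~\ref{sec:episode}).
\item A bound that depends only on the sum of squared log-ratios and extends beyond Gaussian policies (Section~\ref{sec:beyond}).
\item A data-driven certificate that is optimal among monotone functions of the observed number of violations (Section~\ref{sec:data}).
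\end{enumerate}
We then evaluate the bound on the case study of \cite{SPoRt} (Section~\ref{sec:case}). All proofs are in the appendices.

\section{Models, Policies and Properties}

We consider a Markov Decision Process (MDP) with a standard Borel state space and actions in $\mathbb R^n$. A \emph{system} $(\mu,p,\pi)$ consists of an initial distribution, a transition kernel and a policy. First $s_0\sim\mu$ is drawn. At step $t=1,\dots,T$, given the history $h_{t-1}=(s_0,a_0,\dots,s_{t-1})$, we draw
\[
a_{t-1}\sim\pi(\cdot|h_{t-1}),\qquad s_t\sim p(\cdot|a_{t-1},s_{t-1}).
\]
We allow $T=\infty$ unless stated otherwise. A policy is \emph{Gaussian} if each $\pi(\cdot|h)$ is Gaussian with a positive definite covariance, not necessarily diagonal. Any fixed clipping or squashing of actions is treated as part of $p$.

A property $\varphi$ enters only through its violation set $V=\{\tau:\tau\not\models\varphi\}$, which may be any measurable set of trajectories. In particular, all Linear Temporal Logic properties are covered.

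We compare two systems $(\mu_i,p_i,\pi_i)$, $i=1,2$, with trajectory laws $\Prb_i$. Inequalities between distributions are inequalities between measures. Theorem 4 of \cite{SPoRt} states that if $\Prb_1(V)\le\eps$, $\mu_2\le\gamma_0\mu_1$, and $p_2\pi_2\le\gamma_tp_1\pi_1$ at each step $t$, then
\begin{equation}\label{eq:old}
\Prb_2(V)\le\eps\prod_{t=0}^T\gamma_t.
\end{equation}

Throughout, $0<\eps<1$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$. We write $F_m$ for the distribution function of $Z_1^2+\dots+Z_m^2$.

\section{The Worst Policy Change in One Step}\label{sec:step}

The bound \eqref{eq:old} uses only the maximum of the policy ratio. We will use its whole distribution. For bounded random variables, write $X\cx Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$. Equivalently, $\E X=\E Y$ and $\E(X-c)_+\le\E(Y-c)_+$ for all $c$ \cite{Shaked}. For likelihood ratios this is Blackwell's order \cite{Blackwell}. Conditioning shows that it is preserved when both sides are multiplied by an independent bounded factor.

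Our reference change replaces $\N(0,1)$ by $\N(0,e^{-2\lambda})$, where $\lambda\ge0$. Its policy ratio, at an action drawn from $\N(0,1)$, is
\[
R_\lambda=\exp\Bigl(\lambda-\tfrac12(e^{2\lambda}-1)Z^2\Bigr),
\]
which has mean $1$ and maximum $e^\lambda$. For a vector $\ell$, let $R_\ell=\prod_jR_{\ell_j}$. Products of reference variables always have independent factors.

We first show that concentrating a given total log-ratio makes a change worse.

\begin{theorem}\label{thm:transfer}
Suppose that $\lambda_1'\ge\lambda_1\ge\lambda_2\ge\lambda_2'\ge0$ and $\lambda_1+\lambda_2=\lambda_1'+\lambda_2'$. Then $R_{\lambda_1}R_{\lambda_2}\cx R_{\lambda_1'}R_{\lambda_2'}$.
\end{theorem}

This rests on a crossing property for sums of two gamma variables, due to Diaconis and Perlman \cite{DP} and Yu \cite[Proposition 1]{Yu}. We include a short version of their argument. Combining it with a comparison that removes mean shifts gives the dominating pair.

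\begin{theorem}\label{thm:step}
Let $\pi_1,\pi_2$ be nondegenerate Gaussian densities on $\mathbb R^n$ with $\pi_2\le e^\lambda\pi_1$. If $a\sim\pi_1$, then $\pi_2(a)/\pi_1(a)\cx R_\lambda$.
\end{theorem}

Thus neither moving the mean nor using several action dimensions can do more harm than narrowing one coordinate. For equal means, this is closely related to the extremality of strips in the Gaussian S-inequality \cite{LO}.

\section{Property Violation over an Episode}\label{sec:episode}

We now chain these steps. We charge Gaussian policy changes to log-ratios $\lambda_t$, which may depend on the history, and all other changes to constants $\gamma_t$.

\begin{assumption}\label{asm}
There are constants $\gamma_t\ge1$ with $\bar\gamma=\prod_{t=0}^T\gamma_t<\infty$ and measurable functions $\lambda_t=\lambda_t(h_{t-1})\ge0$ such that $\mu_2\le\gamma_0\mu_1$ and, at each step $t$ and $\Prb_1$-almost every history, one of the following holds:
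\begin{itemize}
\item[(G)] $\pi_1$ and $\pi_2$ are Gaussian, $\pi_2\le e^{\lambda_t}\pi_1$, and $p_2\le\gamma_tp_1$ for every action;
\item[(U)] $\lambda_t=0$ and $p_2\pi_2\le\gamma_tp_1\pi_1$, with no restriction on the form of the policies.
\end{itemize}
\end{assumption}

\begin{definition}
A \emph{budget} is a sequence $\ell_1\ge\ell_2\ge\dots\ge0$ with finitely many nonzero terms. A nonnegative sequence \emph{fits} $\ell$ if, for every $k$, any $k$ of its terms sum to at most $\ell_1+\dots+\ell_k$.
\end{definition}

This relation is weak majorization \cite{MOA}. It lets the agent spend the entries of $\ell$ in any order, or spread them over more steps.

For $\ell\ne0$ and $0<u<1$, let $q_u$ be the $u$-quantile of $Q_\ell=\sum_j(e^{2\ell_j}-1)Z_j^2$, and define
\begin{equation}\label{eq:B}
B_\ell(u)=\Prb\Bigl\{\sum_j(1-e^{-2\ell_j})Z_j^2<q_u\Bigr\}.
\end{equation}
Set $B_0(u)=u$ for $0<u<1$, and set $B_\ell(u)=1$ for every $\ell$ when $u\ge1$. We can now state our main result.

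\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asm} holds, that $(\lambda_t)_t$ fits the budget $\ell$ on $\Prb_1$-almost every trajectory, and that $\Prb_1(V)\le\eps$. Then
\[
\Prb_2(V)\le B_\ell(\bar\gamma\eps).
\]
\end{theorem}

Taking $\ell=0$ and (U) at every step recovers \eqref{eq:old}.

The proof tracks a remaining budget, and in this respect is an instance of the residue principle of Regehr et al.~\cite{Regehr}. What has to be shown is that our budgets admit an update that loses nothing. The criteria in \cite{Regehr,Tran} for free adaptivity under arbitrary budgets require a totally ordered family, and the $R_\ell$ do not form one. For example, with $m$ entries equal to $2/m$ and $m$ large, $R_\ell$ has a larger maximum than $R_1$ but a smaller variance.

The next result shows that Theorem~\ref{thm:main} is exact, and that some restriction on the policies is necessary.

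\begin{theorem}\label{thm:sharp}
Let $T<\infty$.
\begin{enumerate}
\item[(a)] For all $\eps$, all $\gamma_0,\dots,\gamma_T\ge1$ and every budget $\ell$ with at most $T$ nonzero terms, there are two systems with Gaussian Markov policies and a property for which Theorem~\ref{thm:main} holds with equality. If $\bar\gamma=1$, the systems differ only in their policies.
\item[(b)] For all $\eps$ and $\alpha>1$, there are an MDP, a property, a Gaussian $\pi_1$ and a non-Gaussian $\pi_2\le\alpha\pi_1$ such that $\Prb_1(V)\le\eps$ and $\Prb_2(V)=\min\{1,\eps\alpha^T\}$.
\end{enumerate}
\end{theorem}

Now let the two systems be $(\mu,p,\pb)$ and $(\mu,p,\pt)$, and let $\ell$ have $m$ entries equal to $\ln\alpha$.

\begin{corollary}\label{cor:chi}
Let $\pb$ and $\pt$ be Gaussian, and let $\pb$ violate $\varphi$ with probability at most $\eps$. Write $\alpha_t=\sup_a\pt(a|h_{t-1})/\pb(a|h_{t-1})$. Suppose that $\alpha_t\le\alpha$ and $\prod_t\alpha_t\le\alpha^m$ on every trajectory, where $\alpha>1$ and $m$ is a positive integer. Then $\pt$ violates $\varphi$ with probability at most
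\begin{equation}\label{eq:chi}
F_m\bigl(\alpha^2F_m^{-1}(\eps)\bigr),
\end{equation}
which is strictly less than $\min\{1,\eps\alpha^m\}$. In particular, the SPoRt constraint $\pt\le\alpha\pb$ over $T<\infty$ steps gives \eqref{eq:chi} with $m=T$, and this value is attained.
\end{corollary}

For a tolerated violation probability $\eps_{\max}\in(\eps,1)$, the largest ratio that can be certified is therefore exactly
\begin{equation}\label{eq:amax}
\alpha_{\max}=\sqrt{F_T^{-1}(\eps_{\max})\big/F_T^{-1}(\eps)}.
\end{equation}
The following result makes the dependence on $T$ explicit.

\begin{theorem}\label{thm:sqrt}
Let $T<\infty$, $\alpha\ge1$ and $z=\Phi^{-1}(\eps)+\sqrt{2T}\ln\alpha$. If $z\le0$, then
\[
F_T\bigl(\alpha^2F_T^{-1}(\eps)\bigr)\le\Phi(z).
\]
If $T\to\infty$ with $\eps$ and $z$ fixed, the left side converges to $\Phi(z)$, whatever the sign of $z$.
\end{theorem}

Hence $\ln\alpha_{\max}\sim(\Phi^{-1}(\eps_{\max})-\Phi^{-1}(\eps))/\sqrt{2T}$, whereas \eqref{eq:old} permits only $\ln(\eps_{\max}/\eps)/T$. At $\alpha=\alpha_{\max}$ the true worst case stays at $\eps_{\max}$, while $\eps\alpha^T$ grows exponentially in $\sqrt T$.

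\section{Beyond Fixed Budgets and Gaussian Policies}\label{sec:beyond}

If we give up exactness, one number can replace the budget, and a moment condition can replace Gaussianity. The step from moments to probabilities below is standard R\'enyi accounting \cite{Mironov,Feldman}. Our contribution is the one-step estimate, which is quadratic in $\lambda_t$ even though the ratio is bounded on one side only.

\begin{theorem}\label{thm:squares}
Suppose that $\Prb_1(V)\le\eps$, that $\bar\gamma\eps<1$, and that $\sum_t\lambda_t^2\le D^2$ holds $\Prb_1$-almost surely, where $D>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm},
\[
\Prb_2(V)\le\exp\Bigl(-\bigl(\sqrt{\ln(1/(\bar\gamma\eps))}-D\bigr)_+^2\Bigr).
\]
\item[(b)] Replace Gaussianity in (G) by the following condition, for a constant $K\ge1$: when $a\sim\pi_1$, the variable $X=\lambda_t-\ln(\pi_2(a)/\pi_1(a))$ satisfies $\E X^2\le K(\E X)^2<\infty$. Then the same bound holds with $\sqrt{2K}\,D$ in place of $D$.
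\end{enumerate}
\end{theorem}

For example, part (a) certifies $\lambda_t=c/t$ over an infinite horizon for small $c$, although the product of the ratios diverges.

Part (b) applies whenever $\pi_1$ is log-concave and the log-ratio is a polynomial of degree at most $d$ on its support. Indeed, such polynomials satisfy $\E X^2\le K_d(\E|X|)^2$ under every log-concave law, with $K_d$ independent of the dimension \cite{CW}. This includes Gaussian policies truncated to a common convex action set.

\section{Training for Tasks, Under the Exact Bound}\label{sec:data}

In practice, $\eps$ comes from data. Suppose that $k$ of $N$ independent episodes under a Gaussian $\pb$ violate $\varphi$. For $0<\beta<1$ and $k<N$, let $\eps_k$ solve
\[
\sum_{i=0}^k\binom Ni\eps_k^i(1-\eps_k)^{N-i}=\beta,
\]
and let $\eps_N=1$. With confidence $1-\beta$, the violation probability of $\pb$ is at most $\eps_k$ \cite{CP,SPoRt}.

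\begin{corollary}\label{cor:data}
Fix a budget $\ell$ with at most $T<\infty$ nonzero terms. With confidence $1-\beta$, all Gaussian policies whose log-ratios to $\pb$ fit $\ell$ simultaneously have violation probability at most $B_\ell(\eps_k)$. If a nondecreasing function $g(k)$ provides this guarantee for every MDP, property and Gaussian base policy, then $g(k)\ge B_\ell(\eps_k)$ for all $k$.
\end{corollary}

The guarantee therefore covers every policy deployed during Projected PPO \cite{SPoRt}, which can be run unchanged with the larger ratio \eqref{eq:amax}.

The agent can also save its budget for the states where it is most useful. For $0<\lambda\le\ell_1$, let $j$ be the last index with $\ell_j\ge\lambda$, and define
\begin{equation}\label{eq:update}
\ell\ominus\lambda=(\ell_1,\dots,\ell_{j-1},\ \ell_j+\ell_{j+1}-\lambda,\ \ell_{j+2},\dots),\qquad \ell\ominus0=\ell.
\end{equation}
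At each step, the agent projects as in \cite{SPoRt} with any ratio up to the current $e^{\ell_1}$. It then computes the log-ratio $\lambda_t$ actually used and replaces $\ell$ by $\ell\ominus\lambda_t$. By Lemma~\ref{lem:budget}, this rule permits exactly the sequences that fit the initial budget.

\section{SPoRt Rescored: Case Study}\label{sec:case}

The reach-avoid study in \cite{SPoRt} has $T=21$ and $\eps=0.009$. We take these values as reported and evaluate the bounds, without running new experiments. Table~\ref{tab:bounds} also shows the R\'enyi bound $\inf_{r>1}(\eps^{r-1}(\E R_{\ln\alpha}^r)^T)^{1/r}$, supplied with the exact worst-case moments from Theorem~\ref{thm:step}.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
$\alpha$ & 1.05 & 1.12 & 1.25 & 1.50\\
\midrule
$\min\{1,\eps\alpha^T\}$ \cite{SPoRt} & 0.025 & 0.097 & 0.976 & 1\\
R\'enyi bound using Theorem~\ref{thm:step} & 0.018 & 0.041 & 0.143 & 0.629\\
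Exact bound (Corollary~\ref{cor:chi}) & 0.017 & 0.037 & 0.117 & 0.460\\
\bottomrule
\end{tabular}
\caption{Certified violation probabilities for $T=21$ and $\eps=0.009$.}\label{tab:bounds}
\end{table}

At $\alpha=1.25$, where the earlier certificate is almost vacuous, the same policies are certified at $0.117$. For $\eps_{\max}=0.1$, the admissible ratio rises from $1.12$ to $1.23$. Table~\ref{tab:alpha} shows that the gain grows with the horizon.

\begin{table}[h]
\centering
\begin{tabular}{lrrr}
\toprule
$T$ & 21 & 100 & 1000\\
\midrule
From $\eps\alpha^T$ & 1.116 & 1.023 & 1.0023\\
From \eqref{eq:amax} & 1.220 & 1.084 & 1.0243\\
\bottomrule
\end{tabular}
\caption{Largest certified ratio for $\eps=0.01$ and $\eps_{\max}=0.1$.}\label{tab:alpha}
\end{table}

\section{Limits to Fair SPoRt}

Our bound is exact for the worst environment, and a particular environment may be much safer. By Theorem~\ref{thm:sharp}, closing that gap requires more information than $\eps$ and the policy ratios. For fixed $\alpha>1$, the worst case still tends to one as $T$ grows, so long episodes need smaller ratios or a budget. The constant in Theorem~\ref{thm:squares}(b) is not optimized. As in \cite{SPoRt}, the guarantees apply to each episode separately.

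\section{Conclusions}

We have determined the exact safety cost of a maximum policy ratio between Gaussian policies, including when the ratio is chosen during the episode and the dynamics are perturbed. For SPoRt, the result replaces $\eps\alpha^T$ by a chi-squared formula and enlarges the admissible log-ratio by a factor of order $\sqrt T$. A natural next step is to find the exact cost for other policy families, such as Beta policies.

\appendix
\section*{Appendices}

\section{Proofs for One Step}

We use the following form of the cut criterion of Karlin and Novikoff \cite{KN}.

\begin{lemma}\label{lem:cut}
Let $X,Y\ge0$ satisfy $\E e^{-X}=\E e^{-Y}$, and put $\Delta(x)=\Prb\{Y>x\}-\Prb\{X>x\}$. If there is $x_0\in[0,\infty]$ with $\Delta\le0$ on $(0,x_0)$ and $\Delta\ge0$ on $(x_0,\infty)$, then $e^{-X}\cx e^{-Y}$.
\end{lemma}
\begin{proof}
For $y\ge0$, Fubini's theorem gives $\E(e^{-X}-e^{-y})_+=\int_0^ye^{-x}\Prb\{X\le x\}\,dx$. Hence
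\[
\E(e^{-Y}-e^{-y})_+-\E(e^{-X}-e^{-y})_+=-\int_0^ye^{-x}\Delta(x)\,dx.
\]
The right side vanishes at $y=0$, and also as $y\to\infty$ because the means agree. It is nondecreasing before $x_0$ and nonincreasing afterwards, so it is nonnegative. Thresholds outside $(0,1]$ give equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume $\lambda_1'>\lambda_1$, since otherwise the pairs coincide. Put $\theta_i=e^{2\lambda_i}-1$ and $\theta_i'=e^{2\lambda_i'}-1$, so that $\theta_1'>\theta_1\ge\theta_2>\theta_2'\ge0$. The two products are $e^{\lambda_1+\lambda_2}e^{-X}$ and $e^{\lambda_1+\lambda_2}e^{-Y}$, where
\[
X=\tfrac12(\theta_1Z_1^2+\theta_2Z_2^2),\qquad Y=\tfrac12(\theta_1'Z_1^2+\theta_2'Z_2^2).
\]
Both products have mean one, so $\E e^{-X}=\E e^{-Y}$.

The variable $\rho=(Z_1^2+Z_2^2)/2$ is standard exponential and is independent of $C=Z_1^2/(Z_1^2+Z_2^2)$. We have $X=\rho W$ and $Y=\rho W'$, with
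\[
W=\theta_2+(\theta_1-\theta_2)C,\qquad W'=\theta_2'+(\theta_1'-\theta_2')C.
\]
Both are nondecreasing in $C$ and almost surely positive. The affine function $W'-W$ is negative at $C=0$ and positive at $C=1$. Let $C_0$ be its zero, and let $w>0$ be the common value of $W$ and $W'$ there. Since $\Delta(x)=\E[e^{-x/W'}-e^{-x/W}]$,
\[
\frac{e^{x/w}}{x}\Delta(x)=\E\int_{1/W'}^{1/W}e^{x(1/w-v)}\,dv.
\]
If $C\ge C_0$, then $W'\ge W\ge w$. The integral is then positively oriented and has $v\le1/w$, so it is nondecreasing in $x$. If $C<C_0$, then $W'\le W\le w$. The integral is then negatively oriented and has $v\ge1/w$, so it is again nondecreasing in $x$.

Thus the left side is nondecreasing in $x$, and $\Delta$ has the sign pattern required by Lemma~\ref{lem:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{One dimension.} Let $L$ be the density ratio of $\N(u,\sigma^2)$ to $\N(0,1)$. Suppose that $L$ is bounded, and put $\kappa=\ln\sup L$. We claim that $L(Z)\cx R_\kappa$.

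Boundedness forces either $(u,\sigma)=(0,1)$, which is trivial, or $\sigma<1$. In the latter case $\kappa>0$, and completing the square gives
\[
L(Z)=e^\kappa e^{-X},\qquad X=\tfrac12\theta(Z-b)^2,\qquad\theta=\sigma^{-2}-1,\quad b=\frac u{1-\sigma^2}.
\]
Also $R_\kappa=e^\kappa e^{-Y}$, where $Y=\frac12\theta'Z^2$ and $\theta'=e^{2\kappa}-1$. Both ratios have mean one, so $\E e^{-X}=\E e^{-Y}$. The densities of $X$ and $Y$ on $(0,\infty)$ satisfy
\[
f_X(x)\propto x^{-1/2}e^{-x/\theta}\cosh\bigl(b\sqrt{2x/\theta}\bigr),\qquad f_Y(x)\propto x^{-1/2}e^{-x/\theta'}.
\]
For $c\ge0$, the function $\ln\cosh(c\sqrt x)$ is concave, because its derivative $c\tanh(c\sqrt x)/(2\sqrt x)$ is nonincreasing. Hence $\ln(f_X/f_Y)$ is concave, and $\{f_X\ge f_Y\}$ is an interval.

It follows that $\Delta(x)=\int_0^x(f_X-f_Y)$ is nonincreasing before this interval, nondecreasing on it, and nonincreasing after it. Since $\Delta(0)=\Delta(\infty)=0$, it is first nonpositive and then nonnegative. Lemma~\ref{lem:cut} proves the claim.

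\emph{General dimension.} An invertible affine change of the action leaves the law of the ratio unchanged. We may therefore take $\pi_1=\N(0,I)$ and take the covariance of $\pi_2$ to be diagonal. The ratio is then $\prod_{i=1}^nL_i(Z_i)$, with one-dimensional ratios $L_i$. The numbers $\kappa_i=\ln\sup L_i$ are nonnegative and sum to at most $\lambda$.

Put $\kappa_0=\lambda-\sum_{i\ge1}\kappa_i$. Jensen's inequality gives $1\cx R_{\kappa_0}$. Replacing one factor at a time, we obtain
\[
\prod_{i=1}^nL_i(Z_i)\cx\prod_{i=0}^nR_{\kappa_i}\cx R_\lambda.
\]
The last step repeatedly uses $R_\kappa R_{\kappa'}\cx R_{\kappa+\kappa'}$, which is Theorem~\ref{thm:transfer} with $\lambda_2'=0$.
\end{proof}

\section{Proofs for an Episode}

The update \eqref{eq:update} is a familiar induction step in majorization theory. We need two facts about it.

\begin{lemma}\label{lem:budget}
Let $\ell$ be a budget and let $0\le\lambda\le\ell_1$. Then $\ell\ominus\lambda$ is a budget, and:
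\begin{enumerate}
\item[(i)] $(\lambda,x_1,x_2,\dots)$ fits $\ell$ if and only if $(x_1,x_2,\dots)$ fits $\ell\ominus\lambda$;
\item[(ii)] $R_\lambda R_{\ell\ominus\lambda}\cx R_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $\lambda=0$ is immediate. Otherwise $\ell_j\ge\lambda>\ell_{j+1}$. The numbers $\lambda$ and $\ell_j+\ell_{j+1}-\lambda$ both lie in $[\ell_{j+1},\ell_j]$, and they sum to $\ell_j+\ell_{j+1}$. Thus $\ell\ominus\lambda$ is a budget, and (ii) follows from Theorem~\ref{thm:transfer}.

For (i), let $S_k=\ell_1+\dots+\ell_k$. The sequence $(\lambda,x_1,\dots)$ fits $\ell$ exactly when, for each $k\ge1$, any $k$ of the $x_i$ sum to at most $\min\{S_k,S_{k+1}-\lambda\}$. This minimum is $S_k$ for $k<j$ and $S_{k+1}-\lambda$ for $k\ge j$. These are the partial sums of $\ell\ominus\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $T<\infty$. Expectations over trajectories are taken under $\Prb_1$.

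\emph{Step 1: one transition.} For $\gamma\ge1$, let $U_\gamma$ equal $\gamma$ with probability $1/\gamma$ and $0$ otherwise. An independent product $U_\gamma U_{\gamma'}$ has the law of $U_{\gamma\gamma'}$. If $0\le L\le\gamma$ and $\E L=1$, then $L\cx U_\gamma$, because a convex function lies below its chord.

Let $L_0=d\mu_2/d\mu_1$, and let $L_t$ be the likelihood ratio of $(a_{t-1},s_t)$ given $h_{t-1}$. Jointly measurable versions exist because the spaces are standard Borel. Then $M_t=L_0\cdots L_t$ is the likelihood ratio of $h_t$. We have $L_0\cx U_{\gamma_0}$ and, conditionally on $h_{t-1}$,
\begin{equation}\label{eq:one}
L_t\cx R_{\lambda_t}U_{\gamma_t}.
\end{equation}
In case (U), this is the chord inequality. In case (G), $L_t$ is the policy ratio times the transition ratio. Given the action, the latter has mean one and is at most $\gamma_t$. We replace it by an independent $U_{\gamma_t}$ using the chord inequality, and then apply Theorem~\ref{thm:step} to the policy ratio.

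\emph{Step 2: the remaining budget.} Put $\ell^{(0)}=\ell$ and $\ell^{(t)}=\ell^{(t-1)}\ominus\lambda_t$. By induction and Lemma~\ref{lem:budget}(i), $(\lambda_t,\dots,\lambda_T)$ fits $\ell^{(t-1)}$. In particular $\lambda_t\le\ell_1^{(t-1)}$, so each update is defined. Note that $\ell^{(t)}$ is determined by $h_{t-1}$.

Fix a convex $f$ and put $g_t=\gamma_{t+1}\cdots\gamma_T$. For $y\ge0$ and a budget $b$, define
\[
\Psi_t(y,b)=\E f(yR_bU_{g_t}).
\]
Given $h_{t-1}$, the quantities $M_{t-1}$, $\lambda_t$, $\ell^{(t-1)}$ and $\ell^{(t)}$ are constants. With independent reference variables, \eqref{eq:one} and Lemma~\ref{lem:budget}(ii) give
\[
L_tR_{\ell^{(t)}}U_{g_t}\cx R_{\lambda_t}R_{\ell^{(t)}}U_{\gamma_t}U_{g_t}\cx R_{\ell^{(t-1)}}U_{g_{t-1}}.
\]
Therefore
\[
\E\bigl[\Psi_t(M_t,\ell^{(t)})\,\big|\,h_{t-1}\bigr]\le\Psi_{t-1}(M_{t-1},\ell^{(t-1)}).
\]
Jensen's inequality gives $f(M_T)\le\Psi_T(M_T,\ell^{(T)})$. Iterating, we find
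\[
\E f(M_T)\le\E\Psi_0(L_0,\ell)\le\E f(R_\ell U_{\bar\gamma}).
\]

\emph{Step 3: events.} Let $c\ge0$ and let $A$ be any event. Taking $f(y)=(y-c\bar\gamma)_+$ gives
\begin{equation}\label{eq:dual}
\Prb_2(A)=\E[M_T\mathbf 1_A]\le c\bar\gamma\,\Prb_1(A)+\E f(M_T)\le c\bar\gamma\,\Prb_1(A)+\E(R_\ell-c)_+.
\end{equation}
If $T=\infty$, the inequality between the outer terms holds for every event determined by finitely many steps. These events form an algebra, and the inequality is preserved under monotone limits of events. By the monotone class theorem, it holds for all measurable $A$.

Now take $A=V$. If $\bar\gamma\eps\ge1$ there is nothing to prove, and if $\ell=0$ we take $c=1$. Otherwise let $q=q_{\bar\gamma\eps}$ and $c=\exp(\sum_j\ell_j-q/2)$. Since $R_\ell=\exp(\sum_j\ell_j-Q_\ell/2)$, the event $\{R_\ell>c\}$ equals $\{Q_\ell<q\}$ and has probability $\bar\gamma\eps$. Thus \eqref{eq:dual} gives
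\[
\Prb_2(V)\le\E\bigl[R_\ell\mathbf 1\{Q_\ell<q\}\bigr].
\]
Weighting by $R_\ell$ changes the law of each $Z_j$ to that of $e^{-\ell_j}Z_j$, preserving independence. By \eqref{eq:B}, the right side is $B_\ell(\bar\gamma\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Use scalar actions and states $s_t=(t,x_t,z_t)$. At step $t$, let $\pi_1=\N(0,1)$ and $\pi_2=\N(0,e^{-2\ell_t})$. Let
\[
x_0=0,\quad x_t=x_{t-1}+w_ta_{t-1}^2,\qquad z_0=\xi_0,\quad z_t=z_{t-1}\xi_t,
\]
where $w_t=e^{2\ell_t}-1$, except that we take all $w_t=1$ if $\ell=0$. In system 1 the $\xi_t$ are independent Bernoulli variables with means $1/\gamma_t$. In system 2 they all equal $1$. Then Assumption~\ref{asm} holds with (G) and $\lambda_t=\ell_t$.

Choose $q\in(0,\infty]$ with $\Prb_1\{x_T<q\}=\min\{1,\bar\gamma\eps\}$, and let $V=\{z_T=1,\ x_T<q\}$. Independence gives $\Prb_1(V)=\min\{1/\bar\gamma,\eps\}$. By the definition of $B_\ell$, we have $\Prb_2(V)=\Prb_2\{x_T<q\}=B_\ell(\bar\gamma\eps)$. Further action coordinates can be added with the same law under both policies.

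(b) Let $s_0=0$, $s_t=a_{t-1}$ and $\pi_1=\N(0,1)$. Let $\pi_2$ be $\pi_1$ conditioned on $\Phi(a)\le1/\alpha$, so that $\pi_2\le\alpha\pi_1$. Put $v=\min\{\eps^{1/T},1/\alpha\}$ and $V=\{\Phi(s_t)\le v\text{ for }t=1,\dots,T\}$. Then $\Prb_1(V)=v^T\le\eps$ and $\Prb_2(V)=(\alpha v)^T=\min\{1,\eps\alpha^T\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
Any $k$ of the numbers $\ln\alpha_t\ge0$ sum to at most $\min\{k,m\}\ln\alpha$. They therefore fit the budget with $m$ entries $\ln\alpha$. For this budget $q_\eps=(\alpha^2-1)F_m^{-1}(\eps)$, so \eqref{eq:B} reduces to \eqref{eq:chi}, and Theorem~\ref{thm:main} applies with $\bar\gamma=1$.

The value is below one because $F_m<1$. It is below $\eps\alpha^m$ because it equals $\E[R_\ell\mathbf 1\{Q_\ell<q_\eps\}]$ and $R_\ell<\alpha^m$ almost surely. Attainment is Theorem~\ref{thm:sharp}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
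Let $H(y)=F_T(e^{2y})$. The quantity to be bounded is $H(H^{-1}(\eps)+\ln\alpha)$. With $x=e^{2y}$,
\[
H'(y)=\frac{2(x/2)^{T/2}e^{-x/2}}{\Gamma(T/2)},\qquad(\ln H')'=T-x,\qquad(\ln H')''=-2x.
\]
On $(0,1)$, define $I=H'\circ H^{-1}$ and $J=\sqrt{2T}\,\Phi'\circ\Phi^{-1}$. Differentiating twice gives
\[
I(u)I''(u)=-2F_T^{-1}(u),\qquad J(u)J''(u)=-2T.
\]

We claim that $I\le J$ on $(0,\frac12]$. Both functions tend to zero at $0$. The maximum of $H'$ is at $x=T$, so Stirling's inequality $\Gamma(v)\ge\sqrt{2\pi}\,v^{v-1/2}e^{-v}$ gives $I(\frac12)\le\sqrt{T/\pi}=J(\frac12)$. If the claim failed, $I-J$ would therefore have a positive local maximum at some $u\in(0,\frac12)$. The median of a gamma law is below its mean \cite{Chen}, so $F_T^{-1}(u)\le T$. Hence
\[
I''(u)\ge-2T/I(u)>-2T/J(u)=J''(u),
\]
which is impossible at a local maximum.

For $z\le0$, it follows that
\[
H^{-1}(\Phi(z))-H^{-1}(\eps)=\int_\eps^{\Phi(z)}\frac{du}{I(u)}\ge\int_\eps^{\Phi(z)}\frac{du}{J(u)}=\frac{z-\Phi^{-1}(\eps)}{\sqrt{2T}}=\ln\alpha.
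\]
This proves the inequality.

For the limit, let $G_T$ be the distribution function of $\sqrt{T/2}\,\ln(T^{-1}\sum_{j\le T}Z_j^2)$. By the central limit theorem and the delta method, $G_T\to\Phi$, and the convergence is uniform since $\Phi$ is continuous. Our quantity equals $G_T(G_T^{-1}(\eps)+\sqrt{2T}\ln\alpha)$, which tends to $\Phi(z)$.
\end{proof}

\section{Proofs of the Extensions}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Let $L$ be the policy ratio at a step of type (G), and write $\lambda=\lambda_t$. We first show that
\begin{equation}\label{eq:moment}
\ln\E L^r\le\omega\,r(r-1)\lambda^2\qquad(r\ge1),
\end{equation}
with $\omega=1$ in case (a) and $\omega=2K$ in case (b).

(a) Theorem~\ref{thm:step} gives $\ln\E L^r\le\ln\E R_\lambda^r=r\lambda-\frac12\ln(1+r(e^{2\lambda}-1))$. The last expression vanishes at $\lambda=0$, and its derivative in $\lambda$ is
\[
\frac{r(r-1)(e^{2\lambda}-1)}{1+r(e^{2\lambda}-1)}\le r(r-1)(1-e^{-2\lambda})\le2r(r-1)\lambda.
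\]
Integrating proves \eqref{eq:moment}.

(b) If $K\lambda>\frac12$, then \eqref{eq:moment} follows from $\E L^r\le e^{(r-1)\lambda}$. Suppose that $K\lambda\le\frac12$. Note that $X\ge0$, and put $\nu=\E X$. We may assume $\nu>0$, since otherwise $L=1$.

The function $(1-e^{-x})/x=\int_0^1e^{-vx}\,dv$ is convex and decreasing. Under the law weighted by $X/\nu$, the mean of $X$ is at most $K\nu$. Jensen's inequality under that law gives
\[
\lambda\ge1-e^{-\lambda}=\E(1-e^{-X})\ge\frac{1-e^{-K\nu}}K.
\]
Thus $K\nu\le-\ln(1-K\lambda)\le2K\lambda$, and so $\E X^2\le4K\lambda^2$.

The function $\psi(r)=\ln\E L^r$ is continuous on $[0,\infty)$ and vanishes at $0$ and $1$. For $r>0$,
\[
\psi''(r)\le\frac{\E[X^2e^{-rX}]}{\E e^{-rX}}\le\E X^2\le4K\lambda^2,
\]
because $x^2$ increases and $e^{-rx}$ decreases on $[0,\infty)$. Hence $\psi(r)-2Kr(r-1)\lambda^2$ is concave with zeros at $0$ and $1$. It is therefore nonpositive for $r\ge1$, which is \eqref{eq:moment}.

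To finish, put $D_*=\sqrt\omega\,D$ and use the notation of the proof of Theorem~\ref{thm:main}. A mean-one ratio bounded by $\gamma_t$ has $r$-th moment at most $\gamma_t^{r-1}$. So at steps of either type,
\[
\E[L_t^r\,|\,h_{t-1}]\le\gamma_t^{r-1}e^{\omega r(r-1)\lambda_t^2}.
\]
It follows that $M_t^r(\gamma_0\cdots\gamma_t)^{1-r}\exp(-\omega r(r-1)\sum_{i\le t}\lambda_i^2)$ is a supermartingale with mean at most one. Thus $\E M_t^r\le\bar\gamma^{r-1}e^{r(r-1)D_*^2}$. H\"older's inequality gives
\[
\Prb_2(A)\le\bigl(\bar\gamma\,\Prb_1(A)\,e^{rD_*^2}\bigr)^{1-1/r}\qquad(r>1)
\]
for events determined by finitely many steps, and hence for all events by the monotone class theorem. Take $A=V$ and $r=\sqrt{\ln(1/(\bar\gamma\eps))}/D_*$ if this exceeds one. Otherwise the claimed bound equals one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
On the event that $\pb$ has violation probability at most $\eps_k$, Theorem~\ref{thm:main} applies to all the policies at once. The case $\eps_k=1$ is trivial.

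Now suppose that $g(k_0)<B_\ell(\eps_{k_0})$ for some $k_0$. By continuity, there is $\eps<\eps_{k_0}$ with $B_\ell(\eps)>g(k_0)$. The construction in Theorem~\ref{thm:sharp}(a) with $\bar\gamma=1$ has base violation probability exactly $\eps$ and task violation probability $B_\ell(\eps)$. Since $\eps<\eps_{k_0}$, the observed count satisfies $k\le k_0$ with probability greater than $\beta$. On that event $g(k)\le g(k_0)<B_\ell(\eps)$, so $g$ fails with probability greater than $\beta$.
\end{proof}

\end{document}
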